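# Stopping Early in $\ell_p$ Learning of Discrete Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

For $1<p\le2$, Waggoner showed that learning a discrete distribution to $\ell_p$ distance $\epsilon$ takes $\Theta(n^*)$ samples in the worst case, where $n^*=1/\epsilon^q$ and $q=p/(p-1)$. He suggested that a learner might do better by stopping once it is confident, and that "thin" distributions might be especially easy. We determine how much can be saved by a learner that must be reliable on every input.

For each $1<p<\infty$, we prove a lower bound for every individual distribution with no probability above $1/2$, and one algorithm nearly matches it. The algorithm loses a constant factor in $\epsilon$ and a doubly logarithmic factor in samples against any learner tuned to that distribution, provided the competitor also handles relabelings and 1% perturbations.

A distribution whose $\ell_p$ norm is at most a small constant times $\epsilon$ could be learned from no samples if this fact were known. We show that the worst-case cost of such distributions is $\Theta(1/\epsilon)$ for integer $p\ge2$, but $\Theta(n^*/\ln n^*)$ for every non-integer $p>1$.

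Finally, let $1<p<2$, and let the probabilities take finitely many values of order $\epsilon^q$. Apart from borderline cases, the cost then has order exactly $(n^*)^{1/2},(n^*)^{3/4},(n^*)^{5/6},\dots$ or $n^*$. Each of these occurs, and Gauss quadrature determines which one applies.

## 1 Introduction

How does a learning algorithm know that it has seen enough? A worst-case bound gives one answer: draw the prescribed number of samples and stop. Waggoner [20] showed that in $\ell_p$ distance, $p>1$, this number need not depend on the support size. For $1<p\le2$ it is $\Theta(n^*)$, as though no distribution had more than $n^*=1/\epsilon^q$ coordinates.

That paper closes with two suggestions for beating its bounds. One is to withhold the support size and let the algorithm decide when to stop. The other is to exploit thinness. If every probability is at most $\epsilon^q$, then $\|A\|_p\le\epsilon$, so any very spread-out distribution is already a good estimate of $A$. We take up the two suggestions together, and ask how early a learner can stop when nothing is promised about its input.

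### 1.1 Motivations for Early Stopping

The first motivation is the size of $n^*$. For $p=1.5$ and $\epsilon=0.01$ it is a million, and one would prefer to pay this only on inputs that require it.

The second is that an estimate can be accurate long before its accuracy can be verified. In $\ell_1$, the error of the empirical distribution can be read off the sample [7]. For non-integer $p$, we will see that verification can be almost the entire cost of learning.

### 1.2 Organization

Section 2 defines the problem and summarizes the results. Section 3 treats arbitrary distributions, and Section 4 treats thin ones. Section 5 discusses prior and future work. The main lemma is proved in the body, and the remaining proofs are in the appendix.

## 2 Summary and Key Themes

Fix $1<p<\infty$. Distributions are finitely supported on $\mathbb N$. A *learner* is given $p$ and $\epsilon$, draws i.i.d. samples from $A$ one at a time, and may at any point stop and output a distribution $\hat A$.

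**Honesty.** A learner is *honest* if, for every $A$, the probability that it stops with $\|\hat A-A\|_p>\epsilon$ is at most $1/10$.

**Cost.** A learner *finishes within $m$* on $A$ if, with probability at least $9/10$, it stops after at most $m$ samples. Let $\mathrm{cost}(A,\epsilon)$ be the least integer $m\ge1$ such that some honest learner finishes within $m$ on every relabeling of $A$. This learner may be designed for the list of probabilities of $A$.

A *near-copy* of $A$ is a relabeling of a distribution $B$ with $|B_i-A_i|\le A_i/100$ for all $i$.

**Summary Theorem 1.** *Let $\|A\|_\infty\le1/2$. Suppose some honest learner with tolerance $\epsilon$ finishes within $m$ on all near-copies of $A$. Then Algorithm 1, with tolerance $C_p\epsilon$, finishes on all of them within $O(m\ln\ln(m+2))$. If it is told $m$, then $O(m)$ suffices.*

This theorem rests on an explicit quantity $\rho(A,m)$, the best accuracy that $m$ samples can certify. Table 1 lists the tight bounds that we obtain for thin inputs.

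| Input | Metric | Necessary and sufficient |
|---|---|---|
| worst case [20] | $1<p\le2$ | $n^*$ |
| worst case with $\lVert A\rVert_p\le\gamma\epsilon$ | integer $p\ge2$ | $1/\epsilon$ |
| worst case with $\lVert A\rVert_p\le\gamma\epsilon$ | non-integer $p>1$ | $n^*/\ln n^*$ |
| fixed shape with $G_k<1<G_{k-1}$ | $1<p<2$ | $(n^*)^{1-1/(2k)}$ |
| fixed shape with all $G_k>1$ | $1<p<2$ | $n^*$ |

**Table 1.** Sample counts as $\epsilon\to0$, up to constant factors depending on $p$, $\gamma$ and the shape. Here $\gamma$ is any sufficiently small constant. Shapes and the numbers $G_k$ are defined in Section 4.2.

### 2.1 Nothing to learn, but much to verify

Suppose that $\|A\|_p$ is a tiny fraction of $\epsilon$. The only task left is to rule out distributions of large norm. For integer $p$, counting $p$-way collisions does this. For other $p$, no collision count measures the norm.

**Summary Theorem 2.** *For every non-integer $p>1$ and every fixed $\gamma>0$, there are distributions with $\|A\|_p\le\gamma\epsilon$ and $\|A\|_\infty=O(\epsilon^q\ln^2(1/\epsilon))$ whose cost is $\Omega(n^*/\ln n^*)$.*

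Thus distributions of very small norm cost only $\sqrt{n^*}$ at $p=2$. For any fixed $p\in(1,2)$, some of them allow only a logarithmic saving over the bound of [20].

### 2.2 A staircase of exponents

Let $p=3/2$. Let $A$ have $N/2$ coordinates of probability $1/N$ and $N/98$ coordinates of probability $49/N$. Fix $t=N\epsilon^3$ and let $N$ grow. Theorem 4.3 gives

$$
\mathrm{cost}(A,\epsilon)=\begin{cases}\Theta(N^{1/2})&t>25,\\ \Theta(N^{3/4})&16<t<25,\\ \Theta(N)&t<16.\end{cases}
$$

In the first range, pairwise collisions prove that $\|A\|_p<\epsilon$. In the second the inequality is still true, but the learner must wait for four-way collisions to prove it. In the third it is false, and coordinates must actually be learned. Three-way collisions never create a step of their own.

**Summary Theorem 3.** *For $1<p<2$ and any fixed shape with no $G_k$ equal to $1$, the cost is $\Theta(n^*)$ or $\Theta((n^*)^{1-1/(2k)})$ for an integer $k\ge1$. Every $k$ occurs. One honest learner attains all these bounds without knowing the shape.*

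## 3 Learning an Arbitrary Distribution

Fix a scale $m\ge1$ and draw $\mathrm{Poi}(m)$ samples. The counts $X_i\sim\mathrm{Poi}(mA_i)$ are independent. The *fingerprint* $F=(F_j)_{j\ge1}$ records the number $F_j$ of coordinates seen exactly $j$ times.

Two quantities govern the problem. The first is the ordinary estimation error,

$$H(A,m)=\sum_i\min\big\{A_i,\sqrt{A_i/m}\big\}^p .$$

The second measures how much error could be hiding among unseen coordinates. Their expected histogram is $\sigma^A=\sum_i e^{-mA_i}\delta_{A_i}$, where the sum is over the support of $A$. For a finitely supported nonnegative measure $\sigma$ on $(0,\infty)$, write

$$\sigma_t=\int x^t\,d\sigma,\qquad \varphi_j(\sigma)=\frac{m^j\sigma_j}{j!}.$$

Then $\mathbb E F_j=\varphi_j(\sigma^A)$. The sample therefore reveals the integer moments of $\sigma^A$ with some noise, while the error depends on its $p$th moment. Define

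$$D(u,v)^2=\sum_{j\ge1}3^{-j}\big(\sqrt{u_j}-\sqrt{v_j}\big)^2,$$

$$W(A,m)=\sup\big\{\sigma_p:\ D(\varphi(\sigma),\varphi(\sigma^A))\le1\big\},\qquad \rho(A,m)=\big(H(A,m)+W(A,m)\big)^{1/p}.$$

We call $\sigma$ *feasible* if it satisfies the constraint in $W$. Throughout, $r=\lceil p\rceil$.

### 3.1 Upper Bounds

**Algorithm 1.** The input is $p$, $\epsilon$ and a starting scale $m_1$, which is a power of two (by default $2$). The constants $C_1,c_1$ are chosen in Appendix B.1. For $s=1,2,\dots$, put $m=2^{s-1}m_1$ and do the following.

1. Repeat $\lceil C_1\ln(s+1)\rceil$ times: draw $\mathrm{Poi}(m)$ fresh samples and compute
$$R=m^{-p}\Big(1+\sum_{i:X_i\ge r}X_i^{p/2}\Big)+\hat W,\qquad \hat W=\sup\{\sigma_p: D(\varphi(\sigma),F)\le4\},$$
with $\sup\emptyset=0$.
2. If the median of the values of $R$ exceeds $c_1\epsilon^p$, continue to the next $s$.
3. Otherwise draw $\mathrm{Poi}(m)$ fresh samples and set $\tilde A_i=X_i\mathbf 1[X_i\ge r]/m$. Output a distribution whose distance from $\tilde A$ is within $\epsilon/3$ of the infimum over all distributions.

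**Theorem 3.1.** *Algorithm 1 is honest. There is $c=c(p)>0$ such that, if $m\ge m_1$ is a power of two and $\rho(A,m)\le c\epsilon$, then it finishes on $A$ within $O\big(m\ln(2+\log_2(m/m_1))\big)$.*

### 3.2 Lower Bounds

**Theorem 3.2.** *There is $C=C(p)$ such that the following hold for every honest learner, every $A$, and all $m_0\ge1$ and $m\ge300m_0$.*

*(a) If the learner finishes within $m_0$ on every relabeling of $A$, then $W(A,m)\le C\epsilon^p$.*

*(b) If $\|A\|_\infty\le1/2$ and it finishes within $m_0$ on every near-copy of $A$, then $H(A,m)\le C\epsilon^p$.*

Summary Theorem 1 follows. Let $m$ be the first power of two above $300m_0$, and let $B$ be a near-copy of $A$. Part (a), applied to $B$, bounds $W(B,m)$. Part (b) bounds $H(B,m)\le1.01^pH(A,m)$. Now apply Theorem 3.1, with $m_1=2$ or $m_1=m$.

For (a), we must imitate the fingerprint of one fixed distribution. The usual method replaces fingerprints by independent Poisson variables [19], but this requires every coordinate to be rarely sampled. The next lemma needs no such assumption, because it replaces only a small, exponentially weighted part of the input.

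**Lemma 3.3.** *Let $\lambda_1,\dots,\lambda_n>0$ and $0<\beta\le1$. Let $F$ be the fingerprint of independent counts $\mathrm{Poi}(\lambda_i)$. Let $F^-$ be the fingerprint obtained when each coordinate $i$ is first deleted, independently, with probability $\beta e^{-2\lambda_i}$. Let $\Pi$ be independent of $F^-$ and have independent Poisson entries with means*

$$u_j=\beta\sum_i e^{-3\lambda_i}\lambda_i^j/j!\qquad(j\ge1).$$

*Then $d_{TV}(F,F^-+\Pi)\le(C_0+1)\sqrt\beta$, where $C_0$ is an absolute constant.*

*Proof.* We use facts (F1)–(F3) of Appendix A. Put $P_i=\mathrm{Poi}(\lambda_i)$, $\alpha_i=e^{-\lambda_i}$ and $\theta_i=\beta e^{-\lambda_i}$. After deletion, count $i$ has law

$$P_i^-=(1-\alpha_i\theta_i)P_i+\alpha_i\theta_i\delta_0 .$$

Its mass at zero is at least $\alpha_i$, so $P_i^-=(1-\alpha_i)Q_i+\alpha_i\delta_0$ for some law $Q_i$. Hence

$$P_i=(1-\alpha_i)Q_i+\alpha_i\big[(1-\theta_i)\delta_0+\theta_iP_i\big].$$

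Mark each $i$ independently with probability $\alpha_i$, and let $I$ be the marked set. Draw unmarked counts from $Q_i$ and marked counts from the bracketed law. This realizes $F$ as $F^-+F^+$, where $F^+$ comes from the marked coordinates. The two parts are independent given $I$.

Observe that $\theta_iP_i(j)=\beta2^{-j}\Pr[\mathrm{Poi}(2\lambda_i)=j]\le\beta2^{-j}$. By (F3), given $I$, the law of $F^+$ is within $C_0\beta$ of $\mathrm{Poi}(u^I)$, where $u_j^I=\sum_{i\in I}\theta_iP_i(j)$.

Also $\mathbb E u_j^I=u_j$ and $\mathrm{Var}(u_j^I)\le\beta2^{-j}u_j$. By (F1) and (F2),

$$\mathbb E\, d_{TV}\big(\mathrm{Poi}(u^I),\mathrm{Poi}(u)\big)\le\Big(\sum_j\beta2^{-j}\Big)^{1/2}=\sqrt\beta .$$

The law $\mathrm{Poi}(u)$ does not depend on $I$, and the lemma follows. ∎

To prove (a), we replace the deleted coordinates by new ones generated from any feasible $\sigma$. The fingerprint barely changes, so the learner still stops. Its error then includes the $p$th powers of all the new coordinates that it has not seen.

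## 4 Learning Thin Distributions

### 4.1 Integer and Non-Integer $p$

**Lemma 4.1.** *For $m\ge2$, we have $W(A,m)\le C\big(H(A,m)+(m\ln m)^{1-p}\big)$. If $p$ is an integer, then $W(A,m)\le C\big(H(A,m)+m^{-p}\big)$. The constant $C$ depends only on $p$.*

**Theorem 4.2.** *Let $\Lambda=1/\epsilon$ if $p$ is an integer, and $\Lambda=n^*/\ln n^*$ otherwise. There is $\gamma_0(p)>0$ such that the following hold for each fixed $0<\gamma\le\gamma_0$ and all sufficiently small $\epsilon$.*

*(a) One honest learner finishes within $O(\Lambda)$ on every $A$ with $\|A\|_p\le\gamma\epsilon$.*

*(b) Some such $A$ has $\mathrm{cost}(A,\epsilon)=\Omega(\Lambda)$. For non-integer $p$, it can be chosen with $\|A\|_\infty=O(\epsilon^q\ln^2(1/\epsilon))$.*

For (b), we construct two measures that share many integer moments but whose $(p-1)$th moments differ by an arbitrarily large factor.

### 4.2 Fixed Shapes for $1<p<2$

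A *shape* is a probability measure $\mu$ with finitely many atoms, say $s$, all in $(0,\infty)$. A family of distributions, indexed by $\epsilon\to0$, *has shape $\mu$* if:

- for each atom $z$, it has $n^*\mu(\{z\})/z+O(1)$ coordinates of probability $z/n^*$;
- it has $O(1)$ other coordinates, each of probability $O(1/n^*)$.

Rounding shows that every shape is realized by some family.

For $1\le k\le s$, the Gauss rule $\mu^{(k)}$ is the unique probability measure with $k$ atoms whose moments of orders $0,\dots,2k-1$ equal those of $\mu$. Its atoms are positive, and $\mu^{(s)}=\mu$ [16, Ch. III]. Put

$$G_k=\int z^{p-1}\,d\mu^{(k)},\qquad G_0=\infty .$$

We will check that $G_1>\dots>G_s$. Note that $\|A\|_p^p=(G_s+o(1))\epsilon^p$.

**Theorem 4.3.** *Let $1<p<2$ and let $A$ have shape $\mu$. As $\epsilon\to0$,*

$$\mathrm{cost}(A,\epsilon)=\begin{cases}\Theta\big((n^*)^{1-1/(2k)}\big)&\text{if }G_k<1<G_{k-1},\\ \Theta(n^*)&\text{if }G_s>1,\end{cases}$$

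*with constants depending on $p$ and the family. Algorithm 2 is honest and attains all these bounds.*

Multiplying the atoms by a constant multiplies every $G_k$ by the same factor. A shape with $s$ atoms therefore passes through all $s+1$ regimes as it is rescaled.

Write $b_j(B)=(n^*)^{j-1}\|B\|_j^j$.

**Algorithm 2.** Let samples arrive at the times of a simulated unit-rate Poisson process. For each pair of integers $k\ge1$, $t\ge2$, place a checkpoint at time $m=C_{k,t}(n^*)^{1-1/(2k)}$. The constants $C_{k,t}\ge2^{k+t}$ are chosen in Appendix C.1. At this checkpoint:

1. For $2\le j\le2k$, compute $\hat b_j=(n^*)^{j-1}m^{-j}\sum_iX_i(X_i-1)\cdots(X_i-j+1)$.
2. Call $B$ *consistent* if $|\hat b_j-b_j(B)|\le(1+b_j(B))/t$ for all these $j$.
3. If every consistent $B$ has $\|B\|_p\le(1-1/t)\epsilon$, output a uniform distribution of norm at most $\epsilon/t$.

If time $n^*$ is reached, output the empirical distribution of $\lceil60^{1/(p-1)}n^*\rceil$ fresh samples.

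## 5 Prior and Future Work

### 5.1 Discussion of Prior Work

The problem, the scale $n^*$ and the notion of thinness come from Waggoner [20].

The closest results concern the endpoint metrics. For $\ell_1$, Berend and Kontorovich [5] described the error of the empirical distribution by essentially $H$. Cohen, Kontorovich and Wolfer [7] gave tight error bounds computable from the sample. For $\ell_\infty$, Narayanan, Rozhoň, Tětek and Thorup [14] gave nearly instance-optimal sequential learners. Valiant and Valiant [18] compete in $\ell_1$ with a learner that knows the unlabeled distribution, but do not certify accuracy. Instance-dependent estimation of $\|A\|_2$ is studied in [2, 4]. We know of no earlier instance-by-instance lower bound for stopping at non-integer $p$.

The difference between integer and non-integer orders is known for Rényi entropy estimation [1]; see [3, 21] for recent worst-case bounds. Jiao, Venkat, Han and Weissman [11] obtained the rate $(m\ln m)^{1-p}$ for estimating $\|A\|_p^p$ when $1<p<3/2$. Theorem 4.2 uses the polynomial approximation and moment-matching method of [11, 22]. Its lower bound needs an arbitrarily large ratio between the two norms, at every non-integer $p$, and we give a construction for this.

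Several other ideas are borrowed:

- Honest confidence sets go back at least to Li [13]. The quantity $W$ is a local modulus of continuity in the spirit of Donoho [8] and Cai and Low [6].
- Reading moments of unseen coordinates from the fingerprint is due to Good [9]. Optimizing over plausible histograms appears in [17].
- Bounding integrals by Gauss rules is classical Markov–Krein theory [12]. Harris [10] applied such moment bounds to unseen species.
- The use of Roos's theorem [15] on fingerprints is due to P. Valiant [19]. Lemma 3.3 extends its reach to inputs with frequently sampled coordinates.

### 5.2 Future Work

We do not know whether the doubly logarithmic factor in Summary Theorem 1 is necessary. Such a factor is necessary for sequential quantile estimation [14], but it is absent from Theorems 4.2 and 4.3. We have not treated the borderline cases $G_k=1$, the dependence on the failure probability, or running time.

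## References

1. J. Acharya, A. Orlitsky, A. T. Suresh, H. Tyagi. Estimating Rényi entropy of discrete distributions. *IEEE Trans. Inf. Theory*, 2017.
2. T. Adar. Instance-optimal estimation of $L_2$-norm. arXiv:2602.21937.
3. A. Adibi, P. Krysta. Tight sample bounds for Rényi and min-entropy estimation. arXiv:2607.16966.
4. T. Batu, C. Canonne. Generalized uniformity testing. *FOCS*, 2017.
5. D. Berend, A. Kontorovich. A sharp estimate of the binomial mean absolute deviation with applications. *Statist. Probab. Lett.*, 2013.
6. T. Cai, M. Low. An adaptation theory for nonparametric confidence intervals. *Ann. Statist.*, 2004.
7. D. Cohen, A. Kontorovich, G. Wolfer. Learning discrete distributions with infinite support. *NeurIPS*, 2020.
8. D. Donoho. One-sided inference about functionals of a density. *Ann. Statist.*, 1988.
9. I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 1953.
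10. B. Harris. Determining bounds on integrals with applications to cataloging problems. *Ann. Math. Statist.*, 1959.
11. J. Jiao, K. Venkat, Y. Han, T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2015.
12. S. Karlin, W. Studden. *Tchebycheff Systems*. Interscience, 1966.
13. K.-C. Li. Honest confidence regions for nonparametric regression. *Ann. Statist.*, 1989.
14. S. Narayanan, V. Rozhoň, J. Tětek, M. Thorup. Instance-optimality in I/O-efficient sampling and sequential estimation. *FOCS*, 2024.
15. B. Roos. On the rate of multivariate Poisson convergence. *J. Multivariate Anal.*, 1999.
16. G. Szegő. *Orthogonal Polynomials*, 4th ed. AMS, 1975.
17. G. Valiant, P. Valiant. Estimating the unseen. *STOC*, 2011.
18. G. Valiant, P. Valiant. Instance optimal learning of discrete distributions. *STOC*, 2016.
19. P. Valiant. Testing symmetric properties of distributions. *SIAM J. Comput.*, 2011.
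20. B. Waggoner. $\ell_p$ testing and learning of discrete distributions. *ITCS*, 2015. arXiv:1412.2314.
21. Q. Wang. Settling the sample complexity of Rényi entropy estimation. arXiv:2610.10389.
22. Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

# Appendix

## A Preliminaries

Write $a=p-1$, and note that $(n^*)^{-a}=\epsilon^p$. Constants $c,C$ depend only on $p$ unless stated otherwise. For a sequence $u$, let $\mathrm{Poi}(u)$ denote independent Poisson variables with means $u_j$.

- **(F1)** $d_{TV}(\mathrm{Poi}(u),\mathrm{Poi}(v))^2\le\sum_j(\sqrt{u_j}-\sqrt{v_j})^2$. Indeed, the Hellinger affinity is $\exp(-\frac12\sum_j(\sqrt{u_j}-\sqrt{v_j})^2)$.
- **(F2)** If $Y\ge0$ has mean $y>0$, then $\mathbb E(\sqrt Y-\sqrt y)^2\le\mathrm{Var}(Y)/y$.
- **(F3)** (Roos [15]; see also [19].) Take finitely many independent counts, with count $i$ equal to $j$ with probability $\pi_{ij}$, and let $u_j=\sum_i\pi_{ij}$. Their fingerprint is within total variation distance
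$$C_0\sum_{j\ge1}\frac{\sum_i\pi_{ij}^2}{u_j}\le C_0\sum_{j\ge1}\max_i\pi_{ij}$$
of $\mathrm{Poi}(u)$, for an absolute constant $C_0$. The case of infinitely many $j$ follows by taking limits of finite-dimensional marginals.

**Lemma A.1.** *For every $A$ and $\epsilon$, $\mathrm{cost}(A,\epsilon)\ge1/(5\epsilon)$.*

*Proof.* This is trivial for $\epsilon>1/3$. Otherwise let $B=(1-3\epsilon)A+3\epsilon\delta_x$ for a new label $x$, so that $\|A-B\|_p\ge3\epsilon$.

Suppose an honest learner finishes within $m_0$ on $A$. Consider the event that it stops within $m_0$ samples with output within $\epsilon$ of $A$. This event has probability at least $0.8$ under $A$ and at most $0.1$ under $B$. Hence $3\epsilon m_0\ge0.7$. ∎

**Lemma A.2.** *Suppose an honest learner finishes within $m_0$ on every relabeling of $A$, and let $M\ge\max\{2m_0,100\}$. Let $v$ be a random finite list of positive weights with sum $Z$. Given $v$, draw independent counts $Y_i\sim\mathrm{Poi}(Mv_i)$.*

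*Suppose the fingerprint of $Y$ is within total variation distance $0.1$ of the fingerprint of $\mathrm{Poi}(M)$ samples from $A$. Then, with probability greater than $1/2$,*

$$Z\le4\qquad\text{and}\qquad\sum_{i:Y_i=0}v_i^p\le(\epsilon Z)^p.$$

*Proof.* Label the coordinates by a uniformly random injection into $\{1,\dots,T\}$, and let $T\to\infty$. The list is longer than $T$ with probability $o(1)$. Feed the learner the $\sum_iY_i$ samples in random order. When $Z>0$, these are i.i.d. samples from a relabeling of $v/Z$. Say that the learner *answers* if it stops without requesting more.

The law of the input sequence, given $(v,Y)$, depends only on the fingerprint. In the same experiment with $A$, the learner answers with probability at least $0.9-4/M\ge0.86$, by Chebyshev's inequality. So with $v$ it answers with probability at least $0.76-o(1)$.

Condition on $v$, $Y$, the input sequence and the output. The label of an unseen coordinate is uniform over the labels not seen. Hence the mass that $\hat A$ places on unseen coordinates tends to zero in probability.

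Thus, if the second inequality of the lemma fails and the learner answers, its error exceeds $\epsilon$, except on an event of probability $o(1)$. By honesty, that inequality fails with probability at most $0.1+0.24=0.34$.

The total count is a function of the fingerprint, so $\Pr[\sum_iY_i\ge2M]\le0.1+1/M\le0.11$. Given $Z>4$, this event has probability at least $0.99$. Therefore $\Pr[Z>4]<0.12$, and $0.34+0.12<1/2$. ∎

## B Learning an Arbitrary Distribution

### B.1 Upper Bounds (sufficient)

Abbreviate $H=H(A,m)$ and $W=W(A,m)$, and put $\lambda_i=mA_i$. Then $m^pH=\sum_i\min\{\lambda_i^p,\lambda_i^{p/2}\}$.

**Lemma B.1.** *There is $C_2$ such that $\mathbb E\|\tilde A-A\|_p^p\le C_2H$ and such that, with probability at least $0.9$,*

$$H/C_2\le R\le C_2(H+W).$$

*Proof.* Let $X\sim\mathrm{Poi}(\lambda)$. If $\lambda\le1$, then $\mathbb E[X^p\mathbf 1[X\ge r]]\le C\lambda^r\le C\lambda^p$. If $\lambda\ge1$, the standard Poisson moment bounds give $\mathbb E|X-\lambda|^p\le C\lambda^{p/2}$ and $\mathbb E X^{p/2}\le C\lambda^{p/2}$, and thresholding changes $X$ by less than $r$. Summing over coordinates gives

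$$\mathbb E\|\tilde A-A\|_p^p\le CH,\qquad \mathbb E\,\Sigma\le Cm^pH,\qquad\text{where }\Sigma=\sum_{i:X_i\ge r}X_i^{p/2}.$$

In particular, $\Sigma\le Cm^pH$ with probability at least $0.99$.

*Coordinates with $\lambda_i\ge1$.* Let $t=\sum_{\lambda_i\ge1}\lambda_i^{p/2}$ and $\xi_i=\mathbf 1[X_i\ge\max\{r,\lambda_i/2\}]$. For these coordinates, $\mathbb E\xi_i\ge c$ and $\mathrm{Var}\,\xi_i\le C/\lambda_i$. So $\sum_{\lambda_i\ge1}\lambda_i^{p/2}\xi_i$ has mean at least $ct$ and variance at most

$$C\sum_{\lambda_i\ge1}\lambda_i^{p-1}\le C\max\{t,t^{2-2/p}\}.$$

This sum is at most $2^{p/2}\Sigma$. By Chebyshev's inequality, $t\le C(1+\Sigma)$ with probability at least $0.99$.

*Coordinates with $\lambda_i<1$.* Each $F_j$ is a sum of independent indicators, so (F2) gives $\mathbb E D(F,\varphi(\sigma^A))^2\le1/2$. With probability at least $31/32$, this distance is at most $4$. On that event,

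$$\sum_{\lambda_i<1}A_i^p\le e\,\sigma^A_p\le e\hat W.$$

On the same event, every $\sigma$ in the definition of $\hat W$ satisfies $D(\varphi(\sigma),\varphi(\sigma^A))\le8$. Since $D^2$ is convex, $\frac1{64}\sigma+\frac{63}{64}\sigma^A$ is feasible. Hence $\hat W\le64W$.

Finally, $\sigma^A+\delta_{1/m}$ is feasible because $\sum_{j\ge1}3^{-j}/j!<1$. So $m^{-p}\le W$. A union bound completes the proof. ∎

**Proof of Theorem 3.1.** By Hoeffding's inequality, we can choose $C_1$ so that the median at stage $s$ violates the bounds of Lemma B.1 with probability at most $1/(100s^2)$. Take $c_1=3^{-p}/(20C_2^2)$.

Except with probability $0.02$, all the medians obey these bounds. Reaching step 3 then implies $C_2H\le(\epsilon/3)^p/20$. The sample in that step is fresh, so Markov's inequality gives $\|\tilde A-A\|_p\le\epsilon/3$ except with probability $0.05$. In that case

$$\|\hat A-A\|_p\le2\|\tilde A-A\|_p+\epsilon/3\le\epsilon .$$

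This proves honesty.

If $C_2\rho(A,m)^p\le c_1\epsilon^p$, the algorithm stops by stage $s=1+\log_2(m/m_1)$ with probability at least $0.99$. The expected number of samples used through that stage is $O(m\ln(s+1))$. Markov's inequality gives the claim. ∎

### B.2 Lower Bounds (necessary)

**Proof of Theorem 3.2(a).** Let $\sigma$ be feasible at scale $m$. Put $M=m/3$ and $\lambda_i=MA_i$. Fix an absolute constant $\beta\le1/2$ with $(C_0+2)\sqrt\beta\le0.1$. Construct a random list $v$ in two steps, making all choices independently.

1. Start from $A$ and delete coordinate $i$ with probability $\beta e^{-2\lambda_i}$.
2. For each atom $x$ of $\sigma$, add $\mathrm{Poi}(\beta e^{Mx}\sigma(\{x\}))$ new coordinates of weight $x$.

Draw counts $Y_i\sim\mathrm{Poi}(Mv_i)$. By Poisson splitting, the new coordinates have fingerprint $\mathrm{Poi}(u')$, where $u'_j=\beta3^{-j}\varphi_j(\sigma)$. The means in Lemma 3.3 are $u_j=\beta3^{-j}\varphi_j(\sigma^A)$.

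Feasibility and (F1) give $d_{TV}(\mathrm{Poi}(u),\mathrm{Poi}(u'))\le\sqrt\beta$. Together with Lemma 3.3, this verifies the hypothesis of Lemma A.2.

Let $g(\lambda)=\min\{\lambda^p,1\}$ and $S=\sum_{i:Y_i=0}g(Mv_i)$. The number of unseen new coordinates of weight $x$ is $\mathrm{Poi}(\beta\sigma(\{x\}))$. Thus

$$y:=\mathbb E S\ \ge\ \frac12\sum_ie^{-\lambda_i}g(\lambda_i)+\beta\int g(Mx)\,d\sigma,\qquad \mathrm{Var}\,S\le y.$$

By Lemma A.2, $S\le(4M\epsilon)^p$ with probability greater than $1/2$. By Chebyshev's inequality, $S\ge y-2\sqrt y\ge y/2-2$ with probability at least $3/4$. Therefore $y\le2(4M\epsilon)^p+4$.

Next, $\lambda^p\le g(\lambda)+\lambda^r$ for all $\lambda\ge0$. The $r$th term of the feasibility constraint gives

$$M^r\sigma_r\le2\sum_i\lambda_i^re^{-3\lambda_i}+2\,r!\le Cy+2\,r!,$$

where we used $\lambda^re^{-2\lambda}\le Cg(\lambda)$. Hence

$$M^p\sigma_p\le y/\beta+M^r\sigma_r\le C\big((M\epsilon)^p+1\big).$$

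Lemma A.1 gives $M\epsilon\ge1$, so $\sigma_p\le C\epsilon^p$. Take the supremum over $\sigma$. ∎

**Proof of Theorem 3.2(b).** This is Assouad's argument. Truncate the learner at $m$ samples. On every near-copy, it is then $\epsilon$-accurate with probability at least $0.8$. Sort $A$ in decreasing order, and put $d_i=\min\{A_i,\sqrt{A_i/m}\}$ and $\eta=1/100$.

For each pair $(2l-1,2l)$ in the support, move mass $\eta d_{2l}$ from one coordinate to the other, in a uniformly random direction. The result is a near-copy. Reversing one direction gives a distribution at $\chi^2$ divergence at most $9\eta^2/m$, so the laws of the samples differ by at most $0.02$ in total variation.

Guess each direction from the sign of $\hat A_{2l}-A_{2l}$. Each guess is wrong with probability at least $0.49$, and a wrong guess contributes at least $(\eta d_{2l})^p$ to the $p$th power of the error.

Let $T=\sum_l(\eta d_{2l})^p$. The sum of $(\eta d_{2l})^p$ over wrong guesses is always at most $T$, and it is at most $\epsilon^p$ with probability at least $0.8$. So $0.49T\le\epsilon^p+0.2T$. Since the $d_i$ are nonincreasing,

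$$\sum_{i\ge2}d_i^p\le2T/\eta^p\le C\epsilon^p.$$

For the first coordinate, subtract $\eta d_1$ from $A_1$ and scale up the others proportionally. Because $A_1\le1/2$, this is a near-copy. Its $\chi^2$ divergence from $A$ is $\eta^2d_1^2/(A_1(1-A_1))\le2\eta^2/m$. The sample laws again differ by at most $0.02$, so some output is $\epsilon$-accurate for both distributions. Thus $\eta d_1\le2\epsilon$. ∎

## C Learning Thin Distributions

### C.1 Upper Bounds (sufficient)

**Proof of Lemma 4.1.** Let $\sigma$ be feasible, and note that $\sigma_p^A\le CH$. For integer $p$, the $p$th term of the constraint gives $\sigma_p\le2\sigma_p^A+2\cdot3^pp!\,m^{-p}$, as required.

For general $p$, we use the Laguerre polynomials

$$\mathcal L_k(\lambda)=\sum_{j=0}^k(-1)^j\binom kj\frac{\lambda^j}{j!}.$$

They satisfy $|\mathcal L_k(\lambda)|\le e^{\lambda/2}$ for $\lambda\ge0$ [16, §7.21]. The Laguerre expansion of $\lambda^a$ has coefficients $\Gamma(a+1)(-1)^k\binom ak=O(k^{-1-a})$. It therefore converges locally uniformly, and its truncation $Q$ at degree $L\ge1$ satisfies

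$$|\lambda^a-Q(\lambda)|\le CL^{-a}e^{\lambda/2}.$$

Put $M=m/3$, $\lambda=Mx$ and $\psi_j(\sigma)=M^j\sigma_j/j!$. Feasibility says that $\sum_j(\sqrt{\psi_j(\sigma)}-\sqrt{\psi_j(\sigma^A)})^2\le1$. Also $\sum_j\psi_j(\sigma^A)\le m$. It follows that

$$\sum_j\psi_j(\sigma)\le2m+2,\qquad|\psi_j(\sigma)-\psi_j(\sigma^A)|\le3\sqrt m .$$

Consequently $\int\lambda e^{\lambda/2}d\sigma=\sum_{j\ge1}j2^{1-j}\psi_j(\sigma)\le2m+2$, and the same bound holds for $\sigma^A$. Moreover,

$$\Big|\int\lambda\mathcal L_k(\lambda)\,d(\sigma-\sigma^A)\Big|\le3\sqrt m\sum_j\binom kj(j+1)\le3\cdot4^k\sqrt m .$$

Combining these estimates gives

$$M^p(\sigma_p-\sigma_p^A)\le C\big(mL^{-a}+4^L\sqrt m\big).$$

With $L=\lceil(\ln m)/4\rceil$, the right side is $O(m(\ln m)^{-a})$. Divide by $M^p$. ∎

**Proof of Theorem 4.2(a).** We have $H\le\|A\|_p^p\le(\gamma\epsilon)^p$. Take $\gamma_0$ small, and let $m_1$ be the first power of two above a large constant times $\Lambda$. Lemma 4.1 gives $\rho(A,m_1)\le c\epsilon$. Apply Theorem 3.1 with this starting scale. ∎

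**Proof of the upper bound in Theorem 4.3.** Write $n=n^*$.

*Honesty.* For $X\sim\mathrm{Poi}(\lambda)$, the falling factorial of order $j$ has mean $\lambda^j$ and variance

$$\sum_{l=1}^j\binom jl^2l!\,\lambda^{2j-l}=O_j(\lambda^j+\lambda^{2j-1}).$$

So the sum in the definition of $\hat b_j$ has mean $y=\sum_i(mA_i)^j$ and variance $O_j(y+y^{2-1/j})$. At checkpoint $(k,t)$, the number $T=m^j/n^{j-1}$ is at least $C_{k,t}$ for every $j\le2k$. Chebyshev's inequality gives, uniformly in $A$,

$$\Pr\big[|\hat b_j-b_j(A)|>(1+b_j(A))/t\big]=O_j\Big(\frac{t^2(y+y^{2-1/j})}{(y+T)^2}\Big)=O_j\big(t^2T^{-1/j}\big).$$

Choose $C_{k,t}$ so that $A$ is inconsistent with probability at most $2^{-k-t}/20$. These probabilities sum to $1/40$. When $A$ is consistent, an output in step 3 is correct by the triangle inequality.

For the last step we use [20, Theorem 5.1]: for $1<p\le2$ and any support size, the empirical distribution of $(3/\delta)^{1/(p-1)}n^*$ samples is $\epsilon$-accurate except with probability $\delta$. Taking $\delta=1/20$ proves honesty. The algorithm also finishes within $O(n)$ on every input.

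*Stopping.* Let $P_k$ be the polynomial of degree at most $2k-1$ that matches $z^a$ and its derivative at the atoms of $\mu^{(k)}$. Since $0<a<1$, the $2k$th derivative of $z^a$ is negative. The Hermite remainder formula gives $P_k(z)\ge z^a$ for $z>0$, strictly except at those atoms.

Also $\int P_k\,d\mu=\int P_k\,d\mu^{(k)}=G_k$. Integrating $P_k$ against $\mu^{(k+1)}$ shows that $G_k>G_{k+1}$ for $k<s$.

For any distribution $B$,

$$\frac{\|B\|_p^p}{\epsilon^p}=\sum_iB_i(nB_i)^a\le\sum_iB_iP_k(nB_i).$$

The right side is a fixed affine function of $b_2(B),\dots,b_{2k}(B)$. At $B=A$ it equals $G_k+o(1)$.

If $A$ and $B$ are both consistent at checkpoint $(k,t)$, then $b_j(B)\le2+3b_j(A)$, and hence $|b_j(B)-b_j(A)|=O(1/t)$. So every consistent $B$ satisfies

$$\|B\|_p^p/\epsilon^p\le G_k+O(1/t)+o(1).$$

If $G_k<1$, this is less than $(1-1/t)^p$ for a large fixed $t$ and all small $\epsilon$. Whenever $A$ is consistent at that checkpoint, the algorithm stops by then. With probability $1-o(1)$, only $O(n^{1-1/(2k)})$ samples have arrived by that time. ∎

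### C.2 Lower Bounds (necessary)

**Lemma C.1.** *Let $p>1$ be a non-integer and let $K\ge1$. There is $\tau>0$ with the following property. For every $L\ge1$, there are probability measures $\mu,\nu$, each with at most $L+r+1$ atoms in $(0,L^2]$, whose moments agree through order $L$ and which satisfy*

$$\int z^a\,d\mu\le\tau/K,\qquad\int_{z\le1}z^a\,d\nu\ge\tau .$$

*Proof.* Note that $r-2<a<r-1$. For $0<\eta\le1/2$, put $y_l=\eta^{r+1-l}$ for $0\le l\le r$, and let

$$Q(z)=\prod_{l=0}^r(z-y_l)\prod_{j=1}^L(1-z/j^2).$$

Give each root $z$ the signed weight $w(z)=1/Q'(z)$. By Lagrange interpolation, $\sum_zw(z)z^k=0$ for $0\le k\le\deg Q-2$. The positive and negative parts of $w$ therefore have the same mass and the same first $L$ moments.

In the following estimates, implied constants depend on neither $\eta$ nor $L$. We have

$$\prod_{i\le L,\ i\ne j}|1-j^2/i^2|=\frac{(L-j)!\,(L+j)!}{2\,(L!)^2}\ge\frac12 .$$

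Hence $|w(j^2)|\le2^{r+2}j^{-2r}$, and $\sum_j|w(j^2)|j^{2a}=O(1)$.

At the small roots, $\prod_j(1-y_l/j^2)$ lies between $1-\pi^2/12$ and $1$. Thus

$$|w(y_l)|\asymp y_l^{-l}\prod_{k>l}y_k^{-1}.$$

Writing $t_l=|w(y_l)|y_l^a$, we obtain

$$t_{l+1}/t_l\asymp\eta^{l-a},\qquad t_r\asymp\eta^{a-r}\ge1 .$$

As $\eta\to0$, the term $t_{r-1}$ therefore exceeds the sum of all other terms $|w(z)|z^a$ by a factor tending to infinity, uniformly in $L$.

Let $\nu$ be the normalized part of $w$ that contains $y_{r-1}$, and let $\mu$ be the other normalized part. The normalizing mass is comparable to $\sum_l|w(y_l)|$. So $\nu(\{y_{r-1}\})y_{r-1}^a$ is comparable to a function of $\eta$ alone. Fix $\eta$ small enough, and take $\tau$ to be a small constant times that function. ∎

**Proof of Theorem 4.2(b).** For integer $p$, use Lemma A.1. Otherwise, let $C_3\ge1$ be a valid constant in Theorem 3.2(a), and apply Lemma C.1 with $K=4eC_3/\gamma^p$, assuming as we may that $\gamma\le1$.

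For an integer $m$, put $L=\lceil\log_2m\rceil$ and $n=12Lm$. Choose the largest $m$ with $\tau n^{-a}>2eC_3\epsilon^p$. For small $\epsilon$,

$$\tau n^{-a}\le4eC_3\epsilon^p,\qquad n=\Theta(n^*),\qquad m=\Theta(n^*/\ln n^*).$$

Let $h_\mu$ be the measure that places mass $n\mu(\{z\})/(2z)$ at $z/n$, for each atom $z$ of $\mu$. Define $h_\nu$ in the same way.

Give $A$ exactly $\lceil n\mu(\{z\})/(2z)\rceil$ coordinates of probability $z/n$, for each atom $z$ of $\mu$. These have total probability $1/2+o(1)$. Spread the remainder over so many coordinates that they contribute at most $n^{-p}$ to $\|A\|_p^p$. Then $\|A\|_\infty\le L^2/n$, and

$$\|A\|_p^p\le n^{-a}\Big(\frac{\tau}{2K}+O\big(L^{2p+1}/n\big)\Big)\le\frac{\tau n^{-a}}K\le(\gamma\epsilon)^p .$$

Because we rounded up, $\sigma=\sigma^A+e^{-mx}(h_\nu-h_\mu)$ is a nonnegative measure. Put $\lambda=z/(12L)$, so that $\lambda\le L/12$. Then

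$$\varphi_j(\sigma)-\varphi_j(\sigma^A)=\frac m{2j}\int e^{-\lambda}\frac{\lambda^{j-1}}{(j-1)!}\,d(\nu-\mu).$$

Expand $e^{-\lambda}$ and collect powers of $\lambda$. All powers up to $L$ cancel, so

$$D(\varphi(\sigma),\varphi(\sigma^A))^2\le\sum_j|\varphi_j(\sigma)-\varphi_j(\sigma^A)|\le\frac m2\sum_{k>L}\frac{(L/6)^k}{k!}\le\frac m2\,2^{-L}\le1 .$$

Thus $\sigma$ is feasible. The atoms $z\le1$ of $\nu$ give

$$W(A,m)\ge\sigma_p\ge\frac{\tau n^{-a}}{2e}>C_3\epsilon^p.$$

By Theorem 3.2(a), $\mathrm{cost}(A,\epsilon)>m/300$. ∎

**Proof of the lower bound in Theorem 4.3.** Write $n=n^*$. Constants may now depend on the family.

We first record an observation. Let $B$ have a shape $\nu$ with $\int z^a\,d\nu>1$, and draw $\mathrm{Poi}(M)$ samples from it. The expected value of $\sum B_i^p$ over the seen coordinates is at most $M\|B\|_\infty\|B\|_p^p=O(M/n)\|B\|_p^p$. If $M/n$ is below a small constant, Markov's inequality gives

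$$\sum_{i\text{ unseen}}B_i^p>\epsilon^p\quad\text{with probability at least }3/4.\tag{1}$$

If $G_s>1$, take $B=A$ and $M=cn$. Lemma A.2 with $v=A$ contradicts (1) unless $\mathrm{cost}(A,\epsilon)>M/2$. This settles that case.

Now suppose $G_{k-1}>1$, where $1\le k\le s$. We construct a shape $\nu$ that agrees with $\mu$ in moments $0,\dots,2k-2$ and has $\int z^a\,d\nu>1$. For $k=1$, take $\nu=\delta_2$.

For $k\ge2$, consider the following equations in the $2k-1$ unknowns $w_l,z_l$ (for $1\le l<k$) and $t$:

$$\sum_lw_lz_l^j+t\,u^{2k-2-j}=\int z^j\,d\mu\qquad(0\le j\le2k-2).$$

At $u=0$, they are solved by the weights and atoms of $\mu^{(k-1)}$, with $t=\int\prod_l(z-z_l)^2d\mu$. This $t$ is positive because $\mu$ has at least $k$ atoms.

The Jacobian at that solution is block triangular. Its diagonal blocks are $1$ and a confluent Vandermonde matrix with some columns scaled by the positive weights. It is therefore invertible, and the implicit function theorem gives a positive solution for every small $u>0$. Put

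$$\nu=\sum_lw_l\delta_{z_l}+t\,u^{2k-2}\delta_{1/u}.$$

This measure has the required moments. As $u\to0$, we have $\sum_lw_lz_l^a\to G_{k-1}>1$, so a small fixed $u$ works.

Let $B$ have shape $\nu$. Put $M=cn^{1-1/(2k)}$ and $\kappa=M/n$. Every coordinate of $A$ or $B$ has expected count $O(\kappa)$. By (F3), their fingerprints are within $O(\kappa)=o(1)$ of $\mathrm{Poi}(f^A)$ and $\mathrm{Poi}(f^B)$, where $f^A,f^B$ are the expected fingerprints.

For $j\le2k-1$,

$$f_j^A=\frac{n\kappa^j}{j!}\Big(\int z^{j-1}e^{-\kappa z}d\mu+O(1/n)\Big)=\Theta(n\kappa^j),$$

and similarly for $B$. The matched moments give $|f_j^A-f_j^B|=O(n\kappa^{2k}+\kappa^j)$. Hence

$$\Big(\sqrt{f_j^A}-\sqrt{f_j^B}\Big)^2=O\big(n\kappa^{4k-j}+1/n\big)=o(1).$$

The remaining entries satisfy $\sum_{j\ge2k}(f_j^A+f_j^B)=O(n\kappa^{2k})=O(c^{2k})$.

By (F1), for a small constant $c$ and all small $\epsilon$, the two fingerprints are within total variation distance $0.1$. Lemma A.2 with $v=B$ then contradicts (1) unless $\mathrm{cost}(A,\epsilon)>M/2$. Therefore

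$$\mathrm{cost}(A,\epsilon)=\Omega\big((n^*)^{1-1/(2k)}\big).\qquad∎$$
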